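# A SIGN-FLIP RESAMPLER FOR SOLVING NON-LINEAR EQUATIONS FROM A SINGLE PATH: SHARP DIMENSION-FREE RATES UNDER SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve dynamic programming equations from one path observed at $N$ dates. The coefficients, including the drift, are known and Lipschitz. The noise increments are independent centered Gaussian vectors, whose covariances are unknown, have operator norm $O(1/N)$, and may change arbitrarily from date to date. Resampling their signs gives an error of order $N^{-1/2}$ for semi-linear and obstacle equations, and $N^{-1/4}$ for Hamilton–Jacobi–Bellman equations with a fixed finite set of drift controls. The constants do not depend on the dimension. In the worst case over dimensions both rates are optimal, and no method is consistent from one path if the volatility is controlled at every date. We also obtain the dependence on the number of paths, and feedback policies with optimal regret for the controlled equations. For the values of stopping and drift control problems, the upper bounds extend to a non-parametric class of unknown, sign-symmetric stochastic volatility models with summable memory.

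**Key words.** discrete dynamic programming equations, resampling methods, single trajectory, transport inequalities, minimax rates

**AMS subject classifications.** 62G09, 62C20, 93E20, 65C05

## 1. Introduction.

Time discretization of a non-linear parabolic equation on $[0,1]\times\mathbb R^d$ leads to a dynamic programming equation (DPE). With $h=1/N$ and $y_N=g_N$, three basic types are

$$y_{i-1}(x)=g_{i-1}(x)\vee\mathbb E\Big[\big(y_i+hf_i(\cdot,y_i)\big)\big(x+hb_i(x)+U_i\big)\Big],\tag{E0}$$

$$y_{i-1}(x)=\max_{a\in A}\mathbb E\Big[y_i\big(x+hb_i(x,a)+U_i\big)\Big],\tag{E1}$$

$$y_{i-1}(x)=\max_{a\in A}\mathbb E\Big[y_i\big(x+hb_i(x,a)+\gamma_i(a)U_i\big)\Big].\tag{E2}$$

They correspond to a non-linearity in the solution, in its gradient and in its Hessian. The variables $U_i$ are the noise increments.

Gobet, Liu and Zubelli [6] considered the case where the law of the noise is unknown and only $M$ observed paths, the **root sample**, are available. They extract the noise from these paths and restart it elsewhere. Their bound on the squared statistical error is of order $(\log M)/M$, and their experiments succeed with 20 to 40 paths.

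We ask when a single path is enough. A path carries $N$ increments, but three obstacles stand in the way:

- Each increment has its own law, which is observed once.
- The dimension may be far larger than $N$, so that even the integrated covariance cannot be estimated accurately in operator norm.
- A non-linear recursion can exploit the accidents of the sample at each of the $N$ steps.

Our approach has two ingredients.

1. We resample the **signs** of the increments. A perturbation of the data then moves the resampled paths by a martingale, so its effects add up in $\ell^2$ over the dates rather than in $\ell^1$.
2. We let a fictitious player perturb the noise at a quadratic cost. By the first point, this changes the value very little. By the Gaussian infimal convolution inequality, it yields an exponential supermartingale that controls all the sampling errors together.

The contributions are as follows.

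- We determine the dimension-free minimax error for the three equations (Theorems 4.1 and 5.1). The coefficients are known and Lipschitz, the rewards and the drift in (E1) are bounded, and $A$ is finite. The $U_i$ are independent centered Gaussian vectors with unknown covariances $\Sigma_i\preceq hI$.

| Equation | Non-linear in | $M$ paths | One path, $A$ fixed |
|---|---|---|---|
| (E0) | $u$ | $(MN)^{-1/2}$ | $N^{-1/2}$ |
| (E1) | $\nabla u$ | $\big(\log\lvert A\rvert/(MN)\big)^{1/4}$, if $M/N\le\log\lvert A\rvert\le MN$ | $N^{-1/4}$ |
| (E2) | $D^2u$ | $\big(\log\lvert A\rvert/M\big)^{1/2}$ | no convergence |

- The upper bounds come from one estimate for path-dependent control problems that are stable under martingale perturbations (Theorem 3.2). The error is at most of order $\sqrt{(1+H)/(MN)}$, where $H$ is the logarithm of the number of action sequences. An option to stop adds nothing to $H$.
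- For independent increments, we construct a feedback policy whose regret on a new path obeys the same bound (Theorem 3.3).
- With one path, the value estimate does not require independent increments. It covers the stochastic volatility models of Example 2.2, whose dynamics are unknown. These lie outside the noise extraction assumption of [6].

The closest result that we know is due to Javeed and Milz [9]. They study the same antithetic operator for simulated standard Gaussian noise. Their bound $C(h^{1/4}+M^{-1/2})$ is uniform in space and allows general action sets. Its constant depends on the dimension, and it does not vanish for fixed $M$. Guarantees for product empirical distributions [7, 10] also require $M\to\infty$. High-frequency statistics estimates integrated volatility functionals at rate $N^{-1/2}$ from one path, in fixed dimension and under time regularity of the volatility [8].

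Several tools are borrowed. Sign flipping is the wild bootstrap [18, 11]. The infimal convolution inequality comes from [12, 16, 1]; see [3, 4] for related transport inequalities for dependent sequences and martingale laws. Bounding the value of foresight by a martingale penalty follows [15, 2]. Wasserstein-robust dynamic programming appears in [19], and Gao [5] used transport inequalities to analyze static robust estimators. Sampling errors are summed in reverse time in [10]. The thinning of Section 4 is an adapted form of Maurey's empirical method [13].

Our bounds concern the statistical error at any given starting point, when the discrete recursion is solved exactly. Time discretization, spatial approximation and computing cost are not studied. The lower bounds for (E1) and (E2) use large dimensions and degenerate covariances, so faster rates in fixed dimension or under ellipticity are not excluded.

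Section 2 describes the model and the algorithm. Section 3 proves the general estimates, and Section 4 applies them to the three equations. Section 5 shows that the rates are optimal. A testing lemma is proved in the Appendix.

## 2. Setting and the general algorithm.

We write $z_{1:i}=(z_1,\dots,z_i)$, and $|\cdot|$ is the Euclidean norm. For a random sequence $w$, set $\|w\|^2=\sum_{i=1}^N\mathbb E|w_i|^2$.

### 2.1. Model structure and root sample.

**Assumption 2.1 (Symmetric noise).** *The increments are square integrable and have the form*
$$U_i=\eta_i\Psi_i(G_{1:i})\in\mathbb R^q .$$
*Here the $G_i$ are standard Gaussian vectors, the $\eta_i$ are uniform signs, all these variables are independent, and the $\Psi_i$ are continuous. There is $s>0$ with the following property. In any filtration for which $G$ is adapted and $G_i$ is independent of $\mathcal F_{i-1}$, every adapted square integrable sequence $G'$ satisfies*
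$$\sum_{i=1}^N\mathbb E\big|\Psi_i(G_{1:i})-\Psi_i(G'_{1:i})\big|^2\le s^2\|G-G'\|^2.\tag{2.1}$$

We speak of the **independent case** when each $\Psi_i$ is an $s$-Lipschitz function of $G_i$ alone. Then (2.1) is automatic.

**Assumption 2.2 (Data).** *We observe $M$ independent copies $U^1,\dots,U^M$ of $U$. Either $M=1$, or we are in the independent case.*

The maps $\Psi_i$ are unknown, and the variables $(G^m,\eta^m)$ behind $U^m$ are not observed.

**Example 2.1 (Time-dependent covariance).** Independent increments $U_i\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i\preceq\bar\sigma^2hI$ fall in the independent case, with $\Psi_i(z)=\Sigma_i^{1/2}z$ and $s=\bar\sigma\sqrt h$. This covers the arithmetic Brownian, geometric Brownian (in logarithms) and Ornstein–Uhlenbeck models of [6], when the drift is known and the volatility is bounded.

**Example 2.2 (Unknown stochastic volatility).** Let $\Psi_i(z_{1:i})=\sqrt h\,\sigma_i(z_{1:i-1})z_i$, where
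$$\|\sigma_i\|_{\rm op}\le\sigma_*,\qquad\|\sigma_i(z)-\sigma_i(z')\|_{\rm HS}\le\sum_{1\le k<i}\alpha_k|z_{i-k}-z'_{i-k}|.$$
Then (2.1) holds with $s=\sqrt h\,(\sigma_*+\sum_k\alpha_k)$. To see this, write
$$\sigma_i(G)G_i-\sigma_i(G')G_i'=\big(\sigma_i(G)-\sigma_i(G')\big)G_i+\sigma_i(G')(G_i-G_i').$$
The first term has second moment $\mathbb E\|\sigma_i(G)-\sigma_i(G')\|_{\rm HS}^2$. The triangle inequality and Young's convolution inequality conclude.

### 2.2. General dynamic programming equation.

Period $i$ has three stages. A coin $\xi_i$ is shown. An action $a_i$ is chosen in a finite non-empty set $A_i(\xi_{1:i},a_{1:i-1})$. Then the noise $u_i$ is revealed. The coins are finitely valued, have known laws, and are independent of each other and of the noise. They are needed only for (E1).

The history is $\omega_i=(\xi_{1:i},a_{1:i},u_{1:i})$. Stopping is allowed at the dates of a set $\mathcal T\subset\{0,\dots,N\}$ that contains $N$. Stopping at $i\in\mathcal T$ pays $Z_i(\omega_i)$, a known function that is bounded and continuous in $u_{1:i}$. Its bound enters no estimate. We put $Z_i=-\infty$ for $i\notin\mathcal T$.

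Consider a filtration in which $\xi$ is adapted and $\xi_i$ is independent of $\mathcal F_{i-1}$. Put $\mathcal F_{i-1}^+=\mathcal F_{i-1}\vee\sigma(\xi_i)$. A *control* consists of admissible $\mathcal F^+_{i-1}$-measurable actions $a_i$ and a $\mathcal T$-valued stopping time $\tau$. Our target is
$$V=\sup_{a,\tau}\mathbb E\,Z_\tau(\xi,a,U)$$
for the filtration generated by $(\xi,G,\eta)$. In Example 2.2, this is the value for a controller who sees the volatility factors.

Given operators $\mathcal R_i$ acting on functions of $u_i$, consider the DPE
$$y_N=Z_N,\qquad y_{i-1}(\omega)=Z_{i-1}(\omega)\vee\mathbb E_{\xi_i}\Big[\max_{a\in A_i}\mathcal R_i\big[y_i(\omega,\xi_i,a,\cdot)\big]\Big].\tag{2.2}$$
Suppose each noise $u_i$ is independent of $\mathcal F^+_{i-1}$, and $\mathcal R_i$ is integration against its law. Then backward induction shows that $y_0$ is the optimal value. In particular, in the independent case $V$ is given by (2.2) with $\mathcal R_i\varphi=P_i\varphi:=\mathbb E\varphi(U_i)$.

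Let $\mathcal A(\xi)$ be the set of admissible sequences $a_{1:N}$, which we call *plans*, and set
$$H=\mathbb E\log|\mathcal A(\xi)|.$$
This quantity counts neither feedback rules nor stopping dates.

### 2.3. Resampling algorithm.

For bounded continuous $\varphi$ and $t>0$, define
$$\varphi^{\rm ev}(u)=\frac{\varphi(u)+\varphi(-u)}2,\qquad Q_t\varphi(u)=\inf_{z}\Big\{\varphi(z)+\frac{|z-u|^2}{2t}\Big\},\qquad Q^t\varphi=-Q_t(-\varphi).$$

**Definition 2.1 (Sign-flip resampler).** *The plain and the robust resampling operators are*
$$\hat P_i\varphi=\frac1M\sum_{m=1}^M\varphi^{\rm ev}(U_i^m),\qquad\hat P_i^{\vartheta}\varphi=\frac1M\sum_{m=1}^M\big(Q_\vartheta\varphi^{\rm ev}\big)(U_i^m),\quad\vartheta>0.$$

**Algorithm 1.**

1. *Value.* Solve (2.2) with $\mathcal R_i=\hat P_i$, and call the solution $\hat y$.
2. *Policy* (for $\mathcal T=\{N\}$). Solve (2.2) with $\mathcal R_i=\hat P_i^\vartheta$, and call the solution $\hat y^\vartheta$. Along a new path, the policy $\hat\pi$ plays an action attaining the maximum in (2.2), with ties broken in a fixed order.

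For $M=1$, the first step is dynamic programming for a noise with the two values $\pm U_i^1$, whatever the dimension.

The extrema defining $Q_t\varphi(u)$ and $Q^t\varphi(u)$ can be restricted to a ball around $u$ whose radius depends only on $t$ and $\sup|\varphi|$. All the value functions below are therefore bounded and continuous, and optimizers can be chosen measurably.

## 3. Convergence analysis for the general dynamic programming equation.

### 3.1. Standing assumptions.

In a filtration as in Subsection 2.2, an *input* is an adapted square integrable sequence $w$ with $\mathbb E[w_i\mid\mathcal F_{i-1}^+]=0$.

**Assumption 3.1 (Martingale stability).** *There is $\Lambda>0$ such that, for every such filtration, every control $(a,\tau)$ and all inputs $w,w'$,*
$$\big|\mathbb E\big[Z_\tau(\xi,a,w)-Z_\tau(\xi,a,w')\big]\big|\le\Lambda\|w-w'\|.$$

The same random variables $(a,\tau)$ appear in both terms. No regularity of feedback rules is involved.

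**Proposition 3.1.** *Let $X_0=x$ and*
$$X_i=X_{i-1}+hb_i(X_{i-1},\xi_i,a_i)+\gamma_i(a_i)u_i,$$
*where $\|\gamma_i\|_{\rm op}\le1$ and $b_i$ is $\ell_i(\xi_i)$-Lipschitz in its first argument. Suppose that each $Z_i$, $i\in\mathcal T$, is a function of $(\xi_{1:i},a_{1:i},X_{0:i})$ that is $L'$-Lipschitz in $X_{0:i}$ for the supremum norm. Then Assumption 3.1 holds with*
$$\Lambda=2L'\Big(\mathbb E\prod_{i=1}^N\big(1+h\ell_i(\xi_i)\big)^2\Big)^{1/2}.$$

*Proof.* Let $X,X'$ be driven by $w,w'$, and set $S_i=\sum_{j\le i}\gamma_j(a_j)(w_j-w_j')$. The discrete Gronwall lemma gives
$$\max_i|X_i-X_i'|\le\max_i|S_i|\,\prod_i\big(1+h\ell_i(\xi_i)\big).$$
Since $S$ is a martingale, Doob's inequality gives $\mathbb E\max_i|S_i|^2\le4\|w-w'\|^2$. We conclude by Cauchy–Schwarz. ∎

### 3.2. Main results: error estimates.

Set
$$\varepsilon=\frac{\Lambda s}{\sqrt M}.$$
In Example 2.1, $\varepsilon=\Lambda\bar\sigma/\sqrt{MN}$.

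**Theorem 3.2 (Value).** *Under Assumptions 2.1, 2.2 and 3.1,*
$$\mathbb E\hat y_0\ge V,\qquad\mathbb E(\hat y_0-V)_+\le\varepsilon\sqrt{2(1+H)},\qquad\mathbb E|\hat y_0-V|\le2\varepsilon\sqrt{2(1+H)}.$$
*In the independent case we also have $\mathbb E|\hat y_0-V|^2\le(3+2H)\varepsilon^2$.*

Let $J(\hat\pi)$ be the expected reward of $\hat\pi$ on a new independent path, given the data.

**Theorem 3.3 (Policy).** *Make the same assumptions, in the independent case, with $\mathcal T=\{N\}$ and $H>0$. For $\vartheta=(s/\Lambda)\sqrt{2H/M}$,*
$$\mathbb E\big[V-J(\hat\pi)\big]\le\varepsilon\sqrt{2H}.$$

For pure optimal stopping, $H=0$, and in the independent case the mean squared error is at most $3\varepsilon^2$. To learn a stopping rule, encode the stopping date as one of $N+1$ plans. The regret is then at most $\varepsilon\sqrt{2\log(N+1)}$.

If an action in $A$ may be changed at most $k$ times, then $H\le(k+1)\log(N|A|)$. For bounded $\Lambda$ and $s=O(\sqrt h)$, one path thus suffices as long as this quantity is $o(N)$, even when the volatility is controlled.

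Both proofs use the dual form of Talagrand's transport inequality [16, 1]. For a standard Gaussian vector $G$ of any dimension, a bounded continuous $\varphi$ and $t>0$, it states that
$$\mathbb E\,e^{tQ_t\varphi(G)}\le e^{t\,\mathbb E\varphi(G)}.\tag{3.1}$$
Since $Q_tQ^t\varphi\ge\varphi$, applying (3.1) to $Q^t\varphi$ gives
$$\mathbb E\,e^{t\varphi(G)}\le e^{t\,\mathbb EQ^t\varphi(G)}.\tag{3.2}$$

### 3.3. Proof of Theorem 3.2.

Let $\mathcal D$ be generated by all the variables $(G_i^m,\eta_i^m)$. Take indices $m_i$ uniform on $\{1,\dots,M\}$, uniform signs $\hat\eta_i$ and coins $\xi_i$, independent of each other and of $\mathcal D$. Set
$$\hat G_i=G_i^{m_i},\qquad W_i=\hat\eta_i\Psi_i(\hat G_{1:i}).$$

**Step 1: the bias is non-negative.** In both cases of Assumption 2.2, $W_i=\hat\eta_i\eta_i^{m_i}U_i^{m_i}$. Given $\mathcal D$, the variable $W_i$ is therefore a function of $(m_i,\hat\eta_i)$ with law $\hat P_i$. Hence
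$$\hat y_0=\max_{a,\tau}\mathbb E\big[Z_\tau(\xi,a,W)\mid\mathcal D\big],\tag{3.3}$$
where the controls are adapted to $(\xi,m,\hat\eta)$ and may depend on $\mathcal D$.

Unconditionally, $(\xi,\hat G,\hat\eta)$ has the law of $(\xi,G,\eta)$. Any control of the true problem can be applied to $(\xi,\hat G,\hat\eta)$, and it then competes in (3.3). Taking expectations gives $\mathbb E\hat y_0\ge V$.

The maximizer in (3.3) knows the future data. The next three steps bound what this knowledge is worth.

**Step 2: an optimistic version of the true problem.** Fix $\beta>0$ and put $t=\beta/M$. An extended history $\bar\omega_i=(\xi,a,z,\eta)_{1:i}$ determines a history through $u_j=\eta_j\Psi_j(z_{1:j})$. Set $v_N=Z_N$ and, backward in $i$,
$$\begin{aligned}\varphi_i(\bar\omega,\xi_i,a;z)&=\tfrac12\textstyle\sum_{\eta=\pm1}v_i(\bar\omega,\xi_i,a,z,\eta),\\ c_i(\bar\omega,\xi_i,a)&=\mathbb E_{G_i}\big[Q^t\varphi_i(\bar\omega,\xi_i,a;\cdot)(G_i)\big],\\ v_{i-1}(\bar\omega)&=Z_{i-1}(\bar\omega)\vee\mathbb E_{\xi_i}\big[\max_{a\in A_i}c_i(\bar\omega,\xi_i,a)\big].\end{aligned}$$
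These functions do not depend on the data. We claim that
$$v_0\le V+\beta\varepsilon^2/2.\tag{3.4}$$

In the filtration of $(\xi,G,\eta)$, build $\bar\omega'=(\xi,a,G',\eta)$ forward in time. Let $\tau$ be the first date at which $v_i(\bar\omega'_i)=Z_i(\bar\omega_i')$. For $i\le\tau$, let $a_i$ maximize $c_i(\bar\omega'_{i-1},\xi_i,\cdot)$, and let $G_i'$ maximize
$$z\mapsto\varphi_i(\bar\omega'_{i-1},\xi_i,a_i;z)-\frac{|z-G_i|^2}{2t}.$$
For $i>\tau$, take $G_i'=G_i$ and any admissible action. Put $U_i'=\eta_i\Psi_i(G_{1:i}')$. Telescoping the recursion up to $\tau$ gives
$$v_0=\mathbb EZ_\tau(\xi,a,U')-\frac{\|G-G'\|^2}{2t}.$$

The sign $\eta_i$ is independent of $(\mathcal F_{i-1}^+,G_i,G_i')$, and $\|U-U'\|\le s\|G-G'\|$ by (2.1). Thus $U$ and $U'$ are inputs, and Assumption 3.1 yields
$$v_0\le V+\Lambda s\|G-G'\|-\frac{\|G-G'\|^2}{2t}\le V+\frac{t\Lambda^2s^2}2 .$$
This is (3.4).

**Step 3: one supermartingale for each plan.** For $a\in\mathcal A(\xi)$, put $\bar\omega_i^a=(\xi,a,\hat G,\hat\eta)_{1:i}$ and
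$$D_i^a=\frac1M\sum_{m=1}^M\varphi_i(\bar\omega_{i-1}^a,\xi_i,a_i;G_i^m)-c_i(\bar\omega_{i-1}^a,\xi_i,a_i).$$
Condition on the whole sequence $\xi$ and fix $a$. Let $\mathcal G_i$ be generated by $(G_j^{1},\dots,G_j^M,m_j,\hat\eta_j)_{j\le i}$.

The history $\bar\omega_{i-1}^a$ is $\mathcal G_{i-1}$-measurable. The vectors $G_i^1,\dots,G_i^M$ are independent of each other and of $\mathcal G_{i-1}$. Applying (3.2) to each of them gives
$$\mathbb E\big[e^{\beta D_i^a}\mid\mathcal G_{i-1},\xi\big]\le1.$$
So $\exp(\beta\sum_{j\le i}D_j^a)$ is a non-negative supermartingale that starts from 1. Define
$$D^*=\max_{a\in\mathcal A(\xi)}\ \max_{0\le i\le N}\ \sum_{j\le i}D_j^a\ \ge0.$$
The maximal inequality and a union bound give $\mathbb P(\beta D^*>x\mid\xi)\le1\wedge|\mathcal A(\xi)|e^{-x}$. Integrating in $x$ and averaging over $\xi$, we get
$$\mathbb ED^*\le(1+H)/\beta.\tag{3.5}$$

**Step 4: comparison.** Work conditionally on $\mathcal D$, in the filtration $(\mathcal F_i)$ of $(\xi,m,\hat\eta)$. Let $(a,\tau)$ attain the maximum in (3.3). Averaging over $(m_i,\hat\eta_i)$ gives
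$$\mathbb E\big[v_i(\bar\omega_i^a)-D_i^a\mid\mathcal F_{i-1}^+,\mathcal D\big]=c_i(\bar\omega_{i-1}^a,\xi_i,a_i).$$
The average of the right side over $\xi_i$ is at most $v_{i-1}(\bar\omega^a_{i-1})$. Hence $v_i(\bar\omega_i^a)-\sum_{j\le i}D_j^a$ is a supermartingale. Since $Z_\tau\le v_\tau$, optional stopping gives
$$\hat y_0\le v_0+\mathbb E[D^*\mid\mathcal D].$$
By (3.4) and (3.5),
$$\mathbb E(\hat y_0-V)_+\le\frac{\beta\varepsilon^2}2+\frac{1+H}\beta .$$
The choice $\beta=\sqrt{2(1+H)}/\varepsilon$ proves the second assertion. The third follows because $\mathbb E(\hat y_0-V)_-\le\mathbb E(\hat y_0-V)_+$ by Step 1.

**Step 5: variance.** Take two deterministic data sets $(u_i^m)$ and $(\tilde u_i^m)$. Their resampled values are maxima over the same controls, with inputs $\hat\eta_iu_i^{m_i}$ and $\hat\eta_i\tilde u_i^{m_i}$. Assumption 3.1 gives
$$|\hat y_0(u)-\hat y_0(\tilde u)|\le\Lambda\Big(\frac1M\sum_{i,m}|u_i^m-\tilde u_i^m|^2\Big)^{1/2}.\tag{3.6}$$
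Moreover, $\hat y_0$ does not depend on the signs $\eta_i^m$. In the independent case it is therefore an $\varepsilon$-Lipschitz function of the standard Gaussian vector $(G_i^m)_{i,m}$. By the Gaussian Poincaré inequality, its variance is at most $\varepsilon^2$. Its squared bias is at most $2(1+H)\varepsilon^2$. ∎

**Remark.** Suppose the observed increments contain an additional unknown drift of norm at most $\bar\mu h$, which may be random. By (3.6), this changes $\hat y_0$ by at most $\Lambda\bar\mu/\sqrt N$. A path observed under historical probabilities can thus be used to compute a risk-neutral value, which was the aim of [14].

### 3.4. Proof of Theorem 3.3.

Put $t=\vartheta/s^2$ and $\beta=Mt$. Then $\beta=\sqrt{2H}/\varepsilon$ and $\Lambda^2\vartheta=\beta\varepsilon^2$.

**Step 1: the cost of robustness.** Fix the data. Let $a$ be optimal for the plain resampled problem with input $w_i=\hat\eta_iU_i^{m_i}$. Define $w_i'=\hat\eta_iz_i$ and $\omega_i'=(\xi,a,w')_{1:i}$ recursively, where $z_i$ attains the infimum in
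$$\big(Q_\vartheta\varphi^{\rm ev}\big)(U_i^{m_i}),\qquad\varphi=\hat y_i^\vartheta(\omega_{i-1}',\xi_i,a_i,\cdot).$$
The point $z_i$ does not depend on $\hat\eta_i$, so $w'$ is an input. The action $a_i$ is admissible along $\omega'$, because the action sets do not depend on the noise. Hence (2.2) gives
$$\hat y_{i-1}^\vartheta(\omega_{i-1}')\ge\mathbb E\Big[\hat y_i^\vartheta(\omega_i')+\frac{|w_i-w_i'|^2}{2\vartheta}\ \Big|\ \mathcal F_{i-1}\Big].$$
Summing over $i$ and using Assumption 3.1, we obtain
$$\hat y_0^\vartheta\ge\hat y_0-\Lambda\|w-w'\|+\frac{\|w-w'\|^2}{2\vartheta}\ge\hat y_0-\frac{\beta\varepsilon^2}2.\tag{3.7}$$

**Step 2: a one-period inequality.** Let $\varphi$ be deterministic. Since $\Psi_i$ is $s$-Lipschitz,
$$(Q_\vartheta\varphi^{\rm ev})\circ\Psi_i\le Q_t(\varphi^{\rm ev}\circ\Psi_i).$$
The function $Q_\vartheta\varphi^{\rm ev}$ is even, and $\mathbb E\varphi^{\rm ev}(\Psi_i(G_i))=P_i\varphi$. Applying (3.1) to each of the $M$ observations gives
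$$\mathbb E\exp\big(\beta(\hat P_i^\vartheta\varphi-P_i\varphi)\big)\le1.\tag{3.8}$$

**Step 3: performance on a new path.** Let $(\xi,U)$ be independent of the data. For $a\in\mathcal A(\xi)$, put $\omega_i^a=(\xi,a,U)_{1:i}$ and
$$\zeta_i^a=(\hat P_i^\vartheta-P_i)\big[\hat y_i^\vartheta(\omega_{i-1}^a,\xi_i,a_i,\cdot)\big].$$
Let $\hat a$ be the plan played by $\hat\pi$. Its actions attain the maxima in (2.2), so telescoping gives
$$\hat y_0^\vartheta-J(\hat\pi)=\mathbb E\Big[\sum_i\zeta_i^{\hat a}\ \Big|\ \mathcal D\Big]\le\mathbb E\Big[\frac1\beta\log\sum_{a\in\mathcal A(\xi)}e^{\beta\sum_i\zeta_i^a}\ \Big|\ \mathcal D\Big].$$

Now fix $(\xi,U,a)$. The function $\hat y_i^\vartheta$ uses only the data of periods after $i$, and $\zeta_i^a$ uses only those of periods $i,\dots,N$. Integrate out the data of period 1, then of period 2, and so on, using (3.8) each time. This shows that the expectation of $e^{\beta\sum_i\zeta_i^a}$ over the data is at most 1. By Jensen's inequality,
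$$\mathbb E\big[\hat y_0^\vartheta-J(\hat\pi)\big]\le H/\beta.$$
With (3.7) and $\mathbb E\hat y_0\ge V$, we conclude that
$$\mathbb E[V-J(\hat\pi)]\le\frac{\beta\varepsilon^2}2+\frac H\beta=\varepsilon\sqrt{2H}.\qquad∎$$

## 4. Convergence analysis for the three classes of non-linear equations.

### 4.1. Standing assumptions.

**Assumption 4.1 (Coefficients).** *There is $L>0$ such that:*

- *Each $g_i$ is bounded and $L$-Lipschitz. For $i<N$ we also allow $g_i\equiv-\infty$.*
- *Each $f_i(x,y)$ is $L$-Lipschitz in $x$ and in $y$, and $f_i(\cdot,0)$ is bounded.*
- *Each $b_i$ is $L$-Lipschitz in $x$. In (E1), $|b_i|\le L$.*
- *$2\le|A|<\infty$ and $\|\gamma_i(a)\|_{\rm op}\le1$.*

No regularity in time is required. We write $\hat y$ for the solution of (E0), (E1) or (E2) when the expectation over $U_i$ is replaced by $\hat P_i$.

### 4.2. Main result: error estimate.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold with $s=\bar\sigma\sqrt h$. There is a constant $C$, depending only on $L$ and $\bar\sigma$, such that the following bounds hold for every $x$ in the independent case.*

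*(i) For (E0) and every $i$,*
$$\big(\mathbb E|\hat y_i(x)-y_i(x)|^2\big)^{1/2}\le C(MN)^{-1/2}.$$

*(ii) For (E1), if $M/N\le\log|A|\le MN$,*
$$\mathbb E|\hat y_0(x)-y_0(x)|\le C\Big(\frac{\log|A|}{MN}\Big)^{1/4}.$$

*(iii) For (E2),*
$$\mathbb E|\hat y_0(x)-y_0(x)|\le C\Big(\frac{\log|A|}M\Big)^{1/2}.$$

*In (ii) and (iii), a possibly randomized policy built from the data has expected regret bounded by the same quantity.*

*Without independence, and with $M=1$, the three right-hand sides still bound $\mathbb E|\hat y_0(x)-V|$, provided that in (i) the $f_i$ do not depend on $y$. Here $V$ is the value of the associated stopping or control problem started at $x$.*

Since the bound in (i) does not depend on $x$, it also holds in the $L^2(\nu)$ sense used in [6], for every probability measure $\nu$.

### 4.3. Proof of Theorem 4.1.

**Equation (E0).** The Lipschitz constants $K_i$ of $y_i$ satisfy
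$$K_{i-1}\le L\vee\big[(1+hL)\big((1+hL)K_i+hL\big)\big].$$
Hence $1+K_i\le(1+L)e^{2L}$. The function $r_i=f_i(\cdot,y_i(\cdot))$ is therefore bounded, and Lipschitz with a constant depending only on $L$.

Let $X_i=x$ and $X_j=X_{j-1}+hb_j(X_{j-1})+U_j$. Then $y_i(x)$ is the value of the stopping problem with reward
$$g_\tau(X_\tau)+h\sum_{i<j\le\tau}r_j(X_j).$$
Let $\tilde y_i(x)$ be the resampled value of this problem. Proposition 3.1 and Theorem 3.2, with $H=0$, give
$$\big(\mathbb E|\tilde y_i(x)-y_i(x)|^2\big)^{1/2}\le C(MN)^{-1/2}.$$
If the $f_i$ do not depend on $y$, then $r_i=f_i$ and $\tilde y=\hat y$. In that case Theorem 3.2 also gives the assertion without independence.

For general $f_i$, let $\hat P_{i,j}$ be the transition kernel of the resampled chain from date $i$ to date $j$. Subtracting the two recursions and iterating gives
$$|\hat y_i-\tilde y_i|\le hL\sum_{j>i}\hat P_{i,j}|\hat y_j-y_j|.$$
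The kernel $\hat P_{i,j}$ uses the data of periods $i+1,\dots,j$, and $\hat y_j$ uses later periods only. They are thus independent. Put $e_i=\sup_x(\mathbb E|\hat y_i(x)-y_i(x)|^2)^{1/2}$. The inequalities of Jensen and Minkowski give
$$e_i\le C(MN)^{-1/2}+hL\sum_{j>i}e_j.$$
Gronwall's lemma proves (i).

**Equation (E2).** Here $\mathcal T=\{N\}$, $H=N\log|A|$ and $\Lambda=2Le^L$. Theorems 3.2 and 3.3 give all the assertions.

**Equation (E1).** Counting all the plans would only give the bound (iii). We reduce their number by thinning. Set
$$\kappa=\frac{MN}{\log|A|}\in[1,N^2],\qquad p=\frac{\sqrt\kappa}N\in[h,1].$$
Let the $\xi_i$ be Bernoulli coins with parameter $p$. In the *thinned problem*, the action set is $A$ when $\xi_i=1$ and a singleton otherwise. The reward is $g_N(\tilde X_N)$, where $\tilde X_0=x$ and
$$\tilde X_i=\tilde X_{i-1}+\frac{h\xi_i}p\,b_i(\tilde X_{i-1},a_i)+u_i.$$
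Proposition 3.1 applies with $\ell_i=L\xi_i/p$, and
$$\mathbb E\prod_i(1+h\ell_i)^2=\Big(1+2hL+\frac{h^2L^2}p\Big)^N\le e^{2L+L^2}.$$
So $\Lambda\le C$. Moreover $H=pN\log|A|=\sqrt\kappa\log|A|\ge\log2$, whence
$$\varepsilon\sqrt{1+H}\le C\kappa^{-1/4}.\tag{4.1}$$

We now compare the thinned and the original problems. A thinned control is specified by the action $a_i$ that it would take if $\xi_i=1$. This action is $\mathcal F_{i-1}$-measurable. Thinned controls are thus the same objects as controls of the original problem that may also use past coins. The coins are independent of the noise, so using them does not increase the original value.

Drive $\tilde X$ and the original state $X$ with the same such actions and the same noise. Then
$$\tilde X_i-X_i=h\sum_{j\le i}\big(b_j(\tilde X_{j-1},a_j)-b_j(X_{j-1},a_j)\big)+S_i,$$
where
$$S_i=h\sum_{j\le i}\Big(\frac{\xi_j}p-1\Big)b_j(\tilde X_{j-1},a_j).$$
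The process $S$ is a martingale with $\mathbb E|S_N|^2\le L^2h/p$. The inequalities of Gronwall and Doob give
$$\big|\mathbb Eg_N(\tilde X_N)-\mathbb Eg_N(X_N)\big|\le2L^2e^L\sqrt{h/p}=2L^2e^L\kappa^{-1/4}.\tag{4.2}$$

This bound is uniform over controls and over noise laws. It applies to the true noise and, given the data, to the resampled noise. In both models, thinning therefore changes the value by at most $C\kappa^{-1/4}$. Theorem 3.2 for the thinned problem, together with (4.1), proves the value estimate, with or without independence.

For the policy, simulate the coins and run the policy of Theorem 3.3 for the thinned problem on the observed noise. In the original system, play at each date the action that it would take if $\xi_i=1$. By (4.1) and two uses of (4.2), the expected regret is at most $C\kappa^{-1/4}$. ∎

## 5. Optimality of the rates.

### 5.1. Main result: lower bounds.

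**Theorem 5.1.** *There is a universal constant $c_0>0$ with the following property. Let $N\ge2$, $M\ge1$ and $2\le|A|<\infty$. For each of (E0), (E1), (E2), there are dimensions, coefficients satisfying Assumption 4.1 with $L=1$, and a finite family of noise laws as in Example 2.1 with $\bar\sigma=1$, such that every estimator of $y_0(0)$ has, under some law of the family, mean absolute error at least*
$$c_0(MN)^{-1/2},\qquad c_0\Big(\frac{\log|A|}{MN}\Big)^{1/4},\qquad c_0\Big(\frac{\log|A|}M\Big)^{1/2},$$
*respectively. For (E1) we assume $M/N\le\log|A|\le MN$. For (E1) and (E2), the same lower bounds hold for the expected regret of every randomized policy built from the data.*

The proof reduces the two control problems to a selection among $K$ alternatives. The next lemma is proved in the Appendix.

**Lemma 5.2.** *Let $K\ge2$, $s>0$ and $0<\rho\le\sqrt{\log K/(4M)}$. There exist $n$, a 1-Lipschitz function $\psi:\mathbb R^n\to[0,s(1+\rho)]$, and centered Gaussian laws $\mu_0,\dots,\mu_K$ for $z=(z^1,\dots,z^K)\in(\mathbb R^n)^K$, with covariances at most $s^2I$, such that the following holds. Put*
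$$J_\mu(c)=\mathbb E_\mu\psi(z^c),\qquad V_\mu=\max_cJ_\mu(c).$$
*Every estimator $\hat V$ and every selection $\hat c$, possibly randomized and based on $M$ independent samples, satisfy*
$$\max_j\mathbb E_{\mu_j}|\hat V-V_{\mu_j}|\ge\frac{s\rho}{35},\qquad\max_j\mathbb E_{\mu_j}\big[V_{\mu_j}-J_{\mu_j}(\hat c)\big]\ge\frac{s\rho}{35}.$$

The lemma also shows that Theorems 3.2 and 3.3 are sharp for every set of $K\ge2$ plans without coins. Index the blocks of $z$ by the plans, take $U_i=0$ for $i<N$, and set $U_N=z$ and $Z_N=\psi(z^a)$. Then $\Lambda=1$, and both worst-case errors are at least $\frac s{70}\sqrt{H/M}$.

### 5.2. Proof of Theorem 5.1.

We use two standard facts [17].

- Suppose two laws of the data have $\chi^2$-divergence at most $1/4$, and their target values differ by $\Delta$. Their total variation distance is at most $1/4$. So every estimator has mean absolute error at least $3\Delta/8$ under one of them.
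- For $0<\theta<1$, we have $1+\chi^2\big(\mathcal N(0,(1-\theta)I_n)\,\|\,\mathcal N(0,I_n)\big)=(1-\theta^2)^{-n/2}$.

Throughout, $s=\sqrt h$.

**Equation (E0).** Take $d=1$, $b=f=0$, no obstacle, and $g_N=\cos$. Let the increments all have variance $h$, or all have variance $(1-\theta)h$, with $\theta=(4MN)^{-1/2}$. The divergence between the two laws of the data is
$$(1-\theta^2)^{-MN/2}-1\le\sqrt{4/3}-1<1/4.$$
The values $e^{-1/2}$ and $e^{-(1-\theta)/2}$ differ by at least $e^{-1/2}\theta/2$. This proves the first bound.

**Equation (E1).** The controller will write a codeword into the state, and the codeword will select an alternative. Put $\kappa=MN/\log|A|$ and $k=\lceil\sqrt\kappa\rceil$. Then $k\le N$ and $k\le2\sqrt\kappa$.

We first construct the code. Let $B$ be the number of positions at which a uniform word of $A^k$ agrees with a fixed word. Markov's inequality for $|A|^B$ gives
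$$\mathbb P(B\ge3k/4)\le\big((2-1/|A|)\,|A|^{-3/4}\big)^k\le|A|^{-k/8},$$
because $2-1/j\le j^{5/8}$ for every integer $j\ge2$. Greedy selection therefore produces a code $\mathcal C\subset A^k$ with $K\ge|A|^{k/8}$ words, at pairwise Hamming distance more than $k/4$.

Apply Lemma 5.2 with alternatives indexed by $\mathcal C$ and $\rho^2=k\log|A|/(32M)$. The state is $(x',z)\in\mathbb R^{k|A|}\times(\mathbb R^n)^K$. The noise vanishes before period $N$. In period $N$ it acts on $z$ only, with one of the laws $\mu_j$.

Use $k$ consecutive blocks of $l=\lfloor N/k\rfloor$ periods, so that $lh\ge1/(2k)$. In block $j$, action $a$ gives $x'$ the drift $\mathbf e_{j,a}$, a coordinate vector. Any remaining periods have no drift. Playing $c_j$ throughout block $j$ leads to
$$x^c=lh\sum_{j=1}^k\mathbf e_{j,c_j}.$$
With $r=1/(6\sqrt k)$, distinct codewords satisfy $|x^c-x^{c'}|\ge lh\sqrt{k/2}\ge2r$.

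Since $s\sqrt k\le1$ and $s\rho\sqrt k=k/\sqrt{32\kappa}\le1$, we have $0\le\psi\le12r$. Define the bounded 1-Lipschitz reward
$$g_N(x',z)=\frac12\max_{c\in\mathcal C}\Big(\frac{\psi(z^c)}{12}-|x'-x^c|\Big)_+.$$
If $x^{\hat c}$ is a nearest code point to $x'$, then $g_N(x',z)\le\psi(z^{\hat c})/24$. Equality holds when $x'=x^{\hat c}$.

All actions are chosen before $z$ is revealed. Hence $y_0(0)=V_\mu/24$, and every policy yields a selection whose regret is at most 24 times its own. By Lemma 5.2, both errors are at least $s\rho/840$. Finally,
$$s\rho=\sqrt{\frac k{32\kappa}}\ge\frac{\kappa^{-1/4}}{\sqrt{32}}.$$

**Equation (E2).** Apply Lemma 5.2 with alternatives $c\in A^{N-1}$ and $\rho^2=(N-1)\log|A|/(4M)$. Take $b=0$. The state consists of $z$ and of blocks $x^{j,a}\in\mathbb R^{n'}$, for $1\le j<N$ and $a\in A$.

For $j<N$, the noise is $(U_j',0)$ with $U_j'\sim\mathcal N(0,hI_{n'})$, and $\gamma_j(a)$ copies its first component into block $(j,a)$. The last noise is $(0,z)$, where $z$ has one of the laws of the lemma, and $\gamma_N$ copies its second component into the state. Set
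$$g_N=\max_{c\in A^{N-1}}\min\Big\{\psi(z^c),\ \min_{j<N}|x^{j,c_j}|\Big\}.$$
This function is bounded and 1-Lipschitz.

If the first $N-1$ actions form the word $c$, the reward is $\psi(z^c)\wedge\min_j|U_j'|$. It equals $\psi(z^c)$ outside the event $\{\min_j|U'_j|<s(1+\rho)\}$, whose probability tends to 0 as $n'\to\infty$. The variables $U_j'$ have a known law and are independent of $z$, so they only serve as randomization.

For $n'$ large, Lemma 5.2 therefore bounds both errors below by $s\rho/36$. Since $s\rho\ge\sqrt{\log|A|/(8M)}$, the proof is complete. ∎

**Remark.** The drift of the target equation must be known for one path to suffice. In the example used for (E0), take $g_N=\sin$, variance $h$, and increments with mean $0$ or $h/\sqrt{5M}$. The divergence is $e^{1/5}-1<1/4$, and the values differ by $e^{-1/2}\sin(1/\sqrt{5M})$, whatever $N$ is.

## Appendix A. Proof of Lemma 5.2.

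By scaling, we may take $s=1$. Let
$$\nu_0=\mathcal N(0,I_n),\qquad\nu_1=\mathcal N\big(0,(1-\rho\sqrt{2/n})I_n\big),$$
and let $\psi(z)$ be $\sqrt n-|z|$ clipped to the interval $[0,(1+\rho)/\sqrt2]$.

Let $\Gamma$ be a standard normal variable. As $n\to\infty$, the variable $\sqrt n-|z|$ converges in law to $\Gamma/\sqrt2$ under $\nu_0$, and to $(\Gamma+\rho)/\sqrt2$ under $\nu_1$. Hence the limit of $\Delta:=\nu_1\psi-\nu_0\psi$ is at least
$$\frac\rho{\sqrt2}\,\mathbb P(0\le\Gamma\le1)>\frac\rho5.$$
Also $1+\chi^2(\nu_1\|\nu_0)=(1-2\rho^2/n)^{-n/2}\to e^{\rho^2}$. Fix $n$ so large that $\Delta\ge\rho/5$ and $1+\chi^2(\nu_1\|\nu_0)\le e^{2\rho^2}$.

Under $\mu_0$, let the $K$ blocks be independent with law $\nu_0$. Under $\mu_c$, replace the law of block $c$ by $\nu_1$. Let $\mathcal L_c$ be the likelihood ratio of the $M$ samples under $\mu_c$ with respect to $\mu_0$. Under $\mu_0$ these ratios are independent, have mean 1, and satisfy
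$$\mathbb E_{\mu_0}\mathcal L_c^2\le e^{2M\rho^2}\le\sqrt K.$$

*Estimation.* The uniform mixture of the $K$ alternative laws of the data has $\chi^2$-divergence at most $(\sqrt K-1)/K\le1/4$ from the null law. Under every alternative, the value is $V_{\mu_0}+\Delta$. Some mean absolute error is thus at least $3\Delta/8\ge\rho/35$.

*Selection.* By Cauchy–Schwarz,
$$\frac1K\sum_c\mathbb P_{\mu_c}(\hat c=c)=\frac1K\,\mathbb E_{\mu_0}\mathcal L_{\hat c}\le\frac1K\Big(\sum_c\mathbb E_{\mu_0}\mathcal L_c^2\Big)^{1/2}\le K^{-1/4}<\frac67.$$
Under $\mu_c$, any selection other than $c$ loses $\Delta$. Some expected regret is thus at least $\Delta/7\ge\rho/35$. ∎
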